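# RELAXED OUTER PROJECTIONS WITHOUT CONSISTENCY: AN EXPONENTIAL LOSS IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Flåm and Zowe showed that weighted averages of relaxed projections onto separating hyperplanes find a common point of finitely many closed convex sets in $\mathbb R^n$, if there is one. We ask how close the residual stays to its least possible value when there is none. Each hyperplane must lie at least $\beta$ times as far away as its set. For $n\ge2$ and $0<\beta<1$ we construct two polyhedra, and a choice of hyperplanes, for which the residual infinitely often exceeds its minimum by any prescribed factor below $\beta^{-(n-1)}$. No weights or relaxations admitted by Flåm and Zowe prevent this. In Hilbert space the residual can be unbounded. Conversely, for fixed weights and common nonsummable relaxations in $(0,1]$, the limiting factor is at most $\beta^{-495n}$, whatever the sets. A bound exponential in $n$ also holds for varying weights under almost cyclic control, with positive weights bounded below and relaxations bounded away from 0 and 2.

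*Key words:* Outer Projections, Inconsistent Feasibility Problems, Least Squares, Lower Bounds, Block-iterations.

## 1. Introduction.

Let $C_1,\dots,C_m$ be nonempty closed convex subsets of $\mathbb R^n$, with distance functions $d_i$ and orthogonal projections $P_i$. Sets derived from measurements often have no common point. Given weights $\lambda_i>0$ with sum 1, one then turns to the *least squares problem*

$$\text{(LS):}\qquad\text{Minimize}\quad r(x):=\Big(\sum_{i=1}^m\lambda_id_i^2(x)\Big)^{1/2},$$

or minimizes the *worst violation* $\rho(x):=\max_id_i(x)$. Write $r^*$ and $\rho^*$ for the infima of these two residuals.

The method of simultaneous projections,

$$x^{k+1}=x^k+\alpha_k\Big(\sum_i\lambda_iP_ix^k-x^k\Big),\tag{1.1}$$

copes well with inconsistency. For $\alpha_k$ in a compact subset of $(0,2)$ it converges to a solution of (LS) whenever one exists. See De Pierro and Iusem [7] for halfspaces and Combettes [6] for general sets. Products of projections onto finitely many affine subspaces have bounded orbits in any order (Meshulam [13]), and Bauschke and Tung [3] extend this to polyhedra. Censor and Zaknoon [5] survey the subject.

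Flåm and Zowe [8], building on Aharoni, Berman and Censor [1], let the weights in (1.1) vary, and replace $P_i$ by the projection onto a hyperplane that separates $C_i$ from $x^k$. They call the ratio between the distance to the hyperplane and the distance to the set the *quality of approximation*. For consistent problems, any positive lower bound $\beta$ on the quality is enough for their convergence theorem. The general theory of Bauschke and Borwein [2] also assumes consistency.

This note determines how much is lost without that assumption. Take fixed weights and common relaxations $\alpha_k\in(0,1]$ with $\sum\alpha_k=\infty$. Let $K(n,\beta)$ be the supremum of $\limsup_k r(x^k)/r^*$ over all problems in $\mathbb R^n$ with $r^*>0$ and all runs of quality at least $\beta$. We prove that

$$\beta^{-(n-1)}\le K(n,\beta)\le\beta^{-495n}\qquad(n\ge2,\ 0<\beta\le1).\tag{1.2}$$

Thus $\log K(n,\beta)$ has the exact order $n\log(1/\beta)$. In particular, a guarantee independent of the dimension holds if and only if $1-\beta=O(1/n)$ as $n\to\infty$. The lower bound needs only two sets, and survives all the freedom in weights and relaxations offered in [8]. The upper bound requires no boundedness or regularity of the sets, and (LS) need not have a solution.

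The nearest earlier results concern subgradient methods. With persistent errors, bounds on the *lower* limit of the objective are standard, and bounds on the upper limit are available in terms of the level sets of a coercive objective; see Kiwiel [11]. In high dimension the last iterate can be worse than the best one by a logarithmic factor (Harvey et al. [10], Zamani and Glineur [14]). Our example borrows from [10] the device of engaging one new coordinate at a time. Koren and Segal [12] asked what happens in fixed dimension. As we recall it, the preprint [4], which we have not been able to consult, obtains a loss linear in the dimension for constant steps. None of these results is used below. For outer projections the permitted error grows with the residual, and the losses in successive coordinates multiply.

Section 2 states the algorithm. Section 3 contains the example and Section 4 the upper bounds. Section 5 carries the example over to the interior point algorithm of [1] and [8], and Section 6 discusses the limits of the results.

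## 2. The algorithm.

Suppose a hyperplane $H$, not containing $x$, separates $C_i$ from $x$, and put $g=x-P_Hx$. Separation, and quality at least $\beta$, mean that

$$\langle g,x-c\rangle\ge\|g\|^2\quad\text{for all }c\in C_i,\qquad\|g\|\ge\beta d_i(x).\tag{2.1}$$

Call any $g$ satisfying (2.1) a *$\beta$-cut* for $C_i$ at $x$. If $x\notin C_i$, every such $g$ comes from a separating hyperplane, namely $\{y:\langle g,x-y\rangle=\|g\|^2\}$. If $x\in C_i$, the only $\beta$-cut is $g=0$. The algorithm of [8] is

$$x^{k+1}=x^k-\sum_{i=1}^m\lambda_{ik}\alpha_{ik}g_{ik},\tag{2.2}$$

where $\lambda_{ik}\ge0$, $\sum_i\lambda_{ik}=1$ and $\alpha_{ik}\in[0,2]$. The first assumption is always in force.

ASSUMPTION (On approximation). For a fixed $\beta\in(0,1]$, every $g_{ik}$ is a $\beta$-cut for $C_i$ at $x^k$.

The example requires only that no set be neglected.

ASSUMPTION (On attention).

$$\sum_k\lambda_{ik}\alpha_{ik}=\infty\quad\text{for each }i.\tag{2.3}$$

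This follows from the assumptions on weights and relaxation in either convergence theorem of [8, Section 3]. Each upper bound uses one of two stronger conditions.

ASSUMPTION (Simultaneous control). We have $\lambda_{ik}=\lambda_i$ and $\alpha_{ik}=\alpha_k\in(0,1]$, with $\sum_k\alpha_k=\infty$.

ASSUMPTION (Almost cyclic control). There are $\lambda,\varepsilon\in(0,1]$ and an integer $p\ge1$ such that $\varepsilon\le\alpha_{ik}\le2-\varepsilon$, and each set receives weight at least $\lambda$ at some step among any $p$ consecutive steps.

## 3. A lower bound.

THEOREM 1. (*Exponential loss*). *Let $n\ge2$, $0<\beta<1$ and $0<K<\beta^{-(n-1)}$. There are polyhedra $C_1,C_2\subset\mathbb R^n$ at distance 2 from each other, and a rule selecting $\beta$-cuts from $x^0,\dots,x^k$ alone, with the following property. For $x^0=0$ and any weights and relaxations satisfying* (2.3), *the sequence* (2.2) *is bounded and*

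$$d_1(x^k)+d_2(x^k)\ge2K\quad\text{infinitely often.}\tag{3.1}$$

*Hence $\limsup\rho(x^k)\ge K\rho^*$ and $\limsup r(x^k)\ge Kr^*$.*

*In $\ell^2$ there are two closed convex sets whose distance 2 is attained, and a rule of the same kind, for which $d_1(x^k)+d_2(x^k)$ is unbounded whenever $x^0=0$ and* (2.3) *holds.*

The weights and relaxations may be chosen adaptively, even after the current cuts have been seen.

We first describe the sets. Fix $q\in(1,1/\beta)$ with $q^{n-1}>K$, and $\chi\in(1-1/q,\,1-\beta)$. Choose $\eta,B>0$ so small that

$$3\eta\le1-(1-\chi)q,\qquad B^2\le\min\{1-\beta-\chi,\ (1-\beta)/8\},\qquad q^{n-1}-\eta\ge K\sqrt{1+B^2}.\tag{3.2}$$

Write $x=(w,h)\in\mathbb R^{n-1}\times\mathbb R$. Take $b_j>0$ with $\sum b_j^2\le B^2$, and numbers $a_j\in(0,b_j]$ to be specified. Put

$$\varphi_j(t)=\max\{a_jt,-b_jt\},\qquad f(w)=1+\sum_j\varphi_j(w_j),\qquad C_\pm=\{(w,h):\pm h\ge f(w)\}.$$

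These are the two sets, now indexed by signs. Their distance 2 is attained at $(0,\pm1)$. Since $f$ is $B$-Lipschitz, the vertical gaps $D_\pm=\max\{f(w)\mp h,0\}$ satisfy

$$d_\pm(x)\le D_\pm\le\sqrt{1+B^2}\,d_\pm(x),\qquad D_++D_-\ge2f(w).\tag{3.3}$$

LEMMA 1. *Fix a sign. If $-b_j\le s_j\le a_j$ for all $j$, and*

$$\sum_j\big(\varphi_j(w_j)-s_jw_j\big)\le\chi D_\pm,\tag{3.4}$$

*then $g=\beta D_\pm\,(s,\mp1)$ is a $\beta$-cut for $C_\pm$ at $x=(w,h)$.*

PROOF. We may assume $D_\pm>0$. For $c=(w',h')\in C_\pm$ we have $\langle s,w'\rangle\mp h'\le f(w')-1\mp h'\le-1$. By (3.4) and (3.2),

$$\langle(s,\mp1),x-c\rangle\ge1+\langle s,w\rangle\mp h\ge(1-\chi)D_\pm\ge\beta(1+\|s\|^2)D_\pm.$$

Multiplication by $\beta D_\pm$ gives the first part of (2.1). The second follows from $\|g\|\ge\beta D_\pm$ and (3.3). ∎

The idea is to spend the slack in (3.4) on pushing one coordinate uphill until $f$ has grown by a factor of about $q$. The next coordinate is then pushed on a much shorter time scale, before the earlier ones can slide back.

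PROOF OF THEOREM 1. *Constants.* Put

$$A_j=q^j-q^{j-1},\qquad Q=2\Big(1+\sum_jA_j\Big),\qquad R=\frac Q{1-\beta},\qquad\nu_j=4Rb_j+\frac{2R}{b_j}.$$

These do not depend on the $a_j$. For $j=n-1,\dots,1$, in that order, choose $a_j\in(0,b_j]$ with

$$a_j\nu_j\le\eta,\qquad a_j^2\sum_{i>j}T_i\le2^{-j}\eta,\tag{3.5}$$

and then define

$$W_j=\frac{A_j}{a_j},\qquad T_j=\frac{(W_j+4Rb_j+\nu_j)^2+R^2}{2\eta}.$$

*The rule.* We use the cuts of Lemma 1, with slope vectors $s^\pm$. The *neutral* slope in coordinate $j$ is $a_j$, $0$ or $-b_j$, according as $w_j$ is positive, zero or negative. It contributes nothing to the sum in (3.4).

The run is divided into rounds. A round consists of one step with all slopes neutral, followed by phases $1,\dots,n-1$. Phase $j$ lasts as long as $w_j<W_j$, and may be empty. During it all slopes are neutral, except that

$$s_j^\pm=a_j-\frac{\chi D_\pm}{w_j+\nu_j}\qquad\text{when }w_j\ge0.\tag{3.6}$$

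Let $\mu_\pm$ be the products of weight and relaxation at the current step, so that $\mu_++\mu_-\le2$. The increments in (2.2) are

$$\Delta w=-\beta(\mu_+D_+s^++\mu_-D_-s^-),\qquad\Delta h=\beta(\mu_+D_+-\mu_-D_-).$$

Call $\tau=\beta(\mu_+D_++\mu_-D_-)$ the *duration* of the step.

*The cuts are valid and the run is bounded.* We show by induction that

$$|h|\le R,\qquad-4Rb_j\le w_j\le W_j+4Rb_j\quad\text{for all }j.\tag{3.7}$$

Under (3.7), $f\le Q/2+4RB^2\le Q$. Hence $D_\pm\le2R$ and $\tau\le4R$. Moreover $w_j+\nu_j\ge2R/b_j$, so

$$0\le\chi D_\pm/(w_j+\nu_j)\le b_j.\tag{3.8}$$

The slope (3.6) therefore lies in $[-b_j,a_j]$. Its contribution to (3.4) is $\chi D_\pm w_j/(w_j+\nu_j)\le\chi D_\pm$, and Lemma 1 applies.

Coordinate $w_j$ changes by at most $b_j\tau\le4Rb_j$. It can increase only when $w_j<W_j$, and decrease only when $w_j\ge0$. This preserves its bounds. Next,

$$h+\Delta h\le h+2\beta\max\{Q-h,0\}.$$

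The right side is convex in $h$. It equals $R$ at $h=R$, and $(2\beta(2-\beta)-1)R\le R$ at $h=-R$. Thus $h+\Delta h\le R$, and symmetrically $h+\Delta h\ge-R$.

*In every round, phase $j$ has total duration at most $T_j$.* Consider a step of phase $j$, and assume inductively that no phase of this round has so far exceeded its allowance. For $i<j$ we had $w_i\ge W_i$ at the end of phase $i$. Each later step has lowered $w_i$ by at most $a_i$ times its duration. So (3.5) gives

$$\varphi_i(w_i)\ge a_iw_i\ge A_i-2^{-i}\eta,\tag{3.9}$$

and consequently $f\ge q^{j-1}-\eta+a_jw_j$. Put $u=w_j+\nu_j>0$. Since $a_jw_j<A_j$,

$$\chi f-a_ju\ge\chi q^{j-1}-(1-\chi)A_j-2\eta=q^{j-1}\big(1-(1-\chi)q\big)-2\eta\ge\eta.$$

By (3.6) and (3.8), $s_j^\pm\le a_j-\chi D_\pm/u$ whatever the sign of $w_j$. As $D_\pm^2=D_\pm(f\mp h)$, it follows that

$$u\,\Delta u\ge\chi\beta(\mu_+D_+^2+\mu_-D_-^2)-a_ju\tau=(\chi f-a_ju)\tau-\chi h\,\Delta h.$$

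Therefore

$$\Delta(u^2+\chi h^2)\ge2u\,\Delta u+2\chi h\,\Delta h\ge2\eta\tau.$$

By (3.7), $u^2+\chi h^2$ always lies in $[0,2\eta T_j]$. The duration of the phase, including the present step, is thus at most $T_j$.

*Every phase ends.* Otherwise the durations of its steps are summable, and $h$ converges because $|\Delta h|\le\tau$. Since $f\ge1$, one of $D_+,D_-$ is at least $1/2$ from some step on. The corresponding numbers $\mu_\pm$ are then summable, contrary to (2.3).

*Conclusion.* There are infinitely many rounds. At the end of each, (3.9) holds for every $i$, so $f\ge q^{n-1}-\eta$. Now (3.2) and (3.3) give (3.1). The statements on residuals follow from

$$\rho^*=1,\qquad\rho\ge\tfrac12(d_1+d_2),\qquad r^*=2\sqrt{\lambda_1\lambda_2},\qquad r\ge\sqrt{\lambda_1\lambda_2}\,(d_1+d_2).$$

*Hilbert space.* Let $w\in\ell^2$. Keep $q,\chi,\eta,B$, and require $\sum b_j^2\le B^2$ over all coordinates. Split the coordinates into groups of sizes $1,2,3,\dots$, and give the $j$th member of each group the value $A=q^j-q^{j-1}$. Round $N$ runs through the phases of group $N$ only.

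Define $Q_N$ and $R_N$ as above, summing the values $A$ over the first $N$ groups. Choose the constants $\nu,a,W,T$ within group $N$ as above, using $R_N$. Coordinates in later groups stay at zero during round $N$. Since $R_N$ increases with $N$, (3.7) holds with $R=R_N$ at the start of that round. The preceding argument then applies and gives $f\ge q^N-\eta$ at its end. ∎

## 4. Upper bounds.

We return to arbitrary nonempty closed convex sets in $\mathbb R^n$.

THEOREM 2. (*The exponent has the right order*). *Under simultaneous control, every sequence* (2.2) *satisfies*

$$r(x^l)\le\beta^{1-495n}\,r(x^k)\qquad\text{for all }k\le l,\tag{4.1}$$

*and*

$$\liminf_kr(x^k)\le\beta^{-1}r^*,\qquad\limsup_kr(x^k)\le\beta^{-495n}r^*.\tag{4.2}$$

Theorems 1 and 2 together give (1.2). The proof rests on two lemmas. The first is purely geometric, and is the only place where the dimension enters.

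LEMMA 2. *Let $y_0,\dots,y_N$ be distinct points of $\mathbb R^n$ such that*

$$\|y_{k+1}-y_i\|\le\|y_k-y_i\|\qquad\text{whenever }0\le i<k<N.\tag{4.3}$$

*Then $N<55n$.*

PROOF. Assume $N\ge1$, and translate so that $y_N=0$. Put $e_k=y_{k+1}-y_k$ and $\ell_k=\|e_k\|$. We show that the directions $e_k/\ell_k$ are nearly orthogonal on average. For $i<k\le N$, (4.3) gives $\|y_i\|\le\|y_k-y_i\|\le\ell_i$. Hence

$$\|y_i\|\le\ell_i\quad(i<N),\qquad\ell_k\le2\ell_i\ \text{ and }\ 2\langle y_i,y_k\rangle\le\|y_k\|^2\quad(i<k<N).\tag{4.4}$$

Fix $i\le N-3$, and let $y$ be either $y_i$ or $y_{i+1}$. Sums below run over indices from $i+2$ to $N-1$. The numbers

$$F_k=\|y_k-y\|^2-\|y\|^2=\|y_k\|^2-2\langle y,y_k\rangle,\qquad i+2\le k\le N,$$

are nonincreasing, with $F_N=0$. Put $\gamma_k(y)=F_k-F_{k+1}\ge0$. Also put

$$\Omega_{i+1}=0,\qquad\Omega_k=\max_{i+2\le j\le k}\ell_j^{-2},\qquad\omega_k=\Omega_k-\Omega_{k-1}.$$

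Summation by parts gives

$$\sum\gamma_k(y)^2/\ell_k^2\le\sum\Omega_k(F_k^2-F_{k+1}^2)=\sum\omega_kF_k^2=:S.\tag{4.5}$$

The averages $\bar F_k=\Omega_k^{-1}\sum_{j\le k}\omega_jF_j$ obey the weighted Hardy inequality $\sum\omega_k\bar F_k^2\le4S$; see [9, Chapter IX]. For a direct proof, set $\bar F_{i+1}=0$, sum the inequalities

$$\Omega_k\bar F_k^2-\Omega_{k-1}\bar F_{k-1}^2\le2\omega_kF_k\bar F_k-\omega_k\bar F_k^2,$$

whose sides differ by $\Omega_{k-1}(\bar F_k-\bar F_{k-1})^2$, and apply Cauchy–Schwarz.

If $\omega_k>0$, then $\|y_k\|^2\le\ell_k^2=1/\Omega_k$. So by (4.4), the vector $z=\sum\omega_kF_ky_k$ satisfies

$$\|z\|^2\le\sum_k\omega_kF_k\|y_k\|^2\sum_{j\le k}\omega_jF_j\le\sum\omega_kF_k\bar F_k\le2S.$$

For $k>i+2$ we have $\omega_k/\Omega_k^2\le1/\Omega_{k-1}-1/\Omega_k$, whence $\sum\omega_k/\Omega_k^2\le2\ell_{i+2}^2$. Consequently,

$$S=\sum\omega_kF_k\|y_k\|^2-2\langle y,z\rangle\le\sum\frac{\omega_kF_k}{\Omega_k}+2\|y\|\sqrt{2S}\le\sqrt{2S}\,\big(\ell_{i+2}+2\|y\|\big).$$

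By (4.4), this gives $S\le32\ell_i^2$ for $y=y_i$, and $S\le72\ell_i^2$ for $y=y_{i+1}$.

Now $2\langle e_i,e_k\rangle=\gamma_k(y_{i+1})-\gamma_k(y_i)$ is a difference of nonnegative numbers. Its square is at most the sum of their squares, so (4.5) yields

$$\sum_{k\ge i+2}\frac{\langle e_i,e_k\rangle^2}{\ell_i^2\ell_k^2}\le\frac{32+72}4=26.$$

Let $\Gamma$ be the Gram matrix of the $N$ unit vectors $e_k/\ell_k$. In each row, the squares of the entries to the right of the diagonal sum to at most 27. Thus $\operatorname{tr}\Gamma^2\le N+54(N-1)<55N$. Since $\Gamma$ has rank at most $n$,

$$N^2=(\operatorname{tr}\Gamma)^2\le n\operatorname{tr}\Gamma^2<55nN.\qquad∎$$

LEMMA 3. *Let $\{z^k\}\subset\mathbb R^n$, $\psi:\mathbb R^n\to[0,\infty)$, $L\ge1$ and $0<\theta<1$. Suppose that*

(i) *$\psi(z^{k+1})\le L\psi(z^k)$ for all $k$;*

(ii) *if $j<k$ and $\psi(z^t)\ge\psi(z^j)$ for $j\le t\le k$, then $\|z^k-y\|\le\|z^j-y\|$ for every $y$ with $\psi(y)\le\theta\psi(z^j)$.*

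*Then $\psi(z^l)\le\theta^{-1}(L/\theta)^{55n-1}\psi(z^k)$ for all $k\le l$.*

PROOF. We may take $k=0$ and $\psi(z^l)>0$. By (i), all earlier values are then positive. Put $t_0=l$. As long as possible, let $t_{j+1}$ be the largest $t<t_j$ with $\psi(z^t)\le\theta\psi(z^{t_j})$. The selection stops at some $t_N$, and then $\psi(z^0)>\theta\psi(z^{t_N})$.

For $t_{j+1}<t\le t_j$ we have

$$\psi(z^t)>\theta\psi(z^{t_j})\ge\psi(z^{t_{j+1}}).\tag{4.6}$$

Taking $t=t_{j+1}+1$ and using (i), we get $\psi(z^{t_j})\le(L/\theta)\psi(z^{t_{j+1}})$. Hence $\psi(z^l)\le\theta^{-1}(L/\theta)^N\psi(z^0)$.

The points $y_j=z^{t_{N-j}}$ satisfy $\psi(y_i)\le\theta\psi(y_j)$ for $i<j$, so they are distinct. By (4.6) and (ii) they satisfy (4.3). Lemma 2 gives $N\le55n-1$. ∎

PROOF OF THEOREM 2. Consider one step from $x$ to $x^+$, and omit its index. Put

$$v_i=x-P_ix,\qquad v=\sum\lambda_iv_i,\qquad g=\sum\lambda_ig_i,\qquad G^2=\sum\lambda_i\|g_i\|^2.$$

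Then $x^+=x-\alpha g$ and $G\ge\max\{\|g\|,\beta r(x)\}$. Taking $c=P_iy$ in (2.1) gives, for every $y$,

$$\langle g_i,x-y\rangle\ge\|g_i\|^2-\|g_i\|\,d_i(y).\tag{4.7}$$

Taking $c=P_ix$ gives $\|v_i-g_i\|^2\le\|v_i\|^2-\|g_i\|^2$, and so

$$E:=\|v-g\|^2\le r^2(x)-G^2.$$

Since $\alpha\le1$,

$$r^2(x^+)\le\sum\lambda_i\|v_i-\alpha g\|^2\le r^2(x)+\alpha(E-\|v\|^2).\tag{4.8}$$

In particular $r^2(x^+)\le(2-\beta^2)r^2(x)\le\beta^{-2}r^2(x)$. This proves (4.1) when $\beta=1$. When $\beta<1$, it is condition (i) of Lemma 3 for $\psi=r$ and $L=1/\beta$.

We next verify (ii) with $\theta=\beta^8$. Suppose $r(x^t)\ge r(x^j)$ for $j\le t\le k$, and sum over the steps $j,\dots,k-1$. By (4.8), $\sum\alpha\|v\|^2\le\sum\alpha E$. We also have $\|g\|^2\le2\|v\|^2+2E$ and $E\le(\beta^{-2}-1)G^2$. Together with $\|g\|\le G$, these give

$$\sum\alpha\|g\|^2\le2\sigma\sum\alpha G^2,\qquad\sigma:=\min\{\tfrac12,\ 2(\beta^{-2}-1)\}.$$

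Here $1-\sigma\ge\beta^7$. For $\beta^2\le4/5$ this holds because $(4/5)^{7/2}<1/2$. For $s=\beta^{-2}\in[1,5/4]$ it reads $3-2s\ge s^{-7/2}$, which holds at both endpoints and hence throughout, by convexity.

From (4.7), $\langle g,x-y\rangle\ge G^2-Gr(y)$. Therefore

$$\|x^k-y\|^2-\|x^j-y\|^2\le\sum\alpha\big(2Gr(y)-2G^2+\|g\|^2\big)\le2\sum\alpha G\big(r(y)-\beta^7G\big).$$

Each $G$ in this sum is at least $\beta r(x^j)$. The sum is thus nonpositive when $r(y)\le\beta^8r(x^j)$, which proves (ii). Lemma 3 now gives (4.1), since $8+9(55n-1)=495n-1$.

For (4.2), fix $y$ and put $y'=\sum\lambda_iP_iy$. Then $\sum\lambda_i\|P_iy-y'\|^2\le r^2(y)$. By (2.1),

$$\langle g,x-y'\rangle\ge G^2+\sum\lambda_i\langle g_i-g,P_iy-y'\rangle\ge G^2-\tfrac12(G^2-\|g\|^2)-\tfrac12r^2(y).$$

Hence $\|x^+-y'\|^2\le\|x-y'\|^2-\alpha\big(\beta^2r^2(x)-r^2(y)\big)$. Summation gives

$$\beta^2\min_{j\le k<l}r^2(x^k)\le r^2(y)+\frac{\|x^j-y'\|^2}{\alpha_j+\dots+\alpha_{l-1}}.\tag{4.9}$$

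Let $l\to\infty$. As $j$ and $y$ are arbitrary, the first part of (4.2) follows. The second follows from the first and (4.1). ∎

REMARK. The bound on the lower limit is exact for $n\ge2$. Take the singletons $\{(0,\pm1)\}$ in the plane, with equal weights, so that $r^*=1$. At $x=(\sqrt{\beta^{-2}-1},0)$ the vectors $(0,\mp1)$ are $\beta$-cuts. They cancel, and the algorithm rests at a point where $r=1/\beta$.

COROLLARY. *Assume simultaneous control.*

(a) *If the qualities of the cuts tend to 1, however slowly, then $r(x^k)\to r^*$.*

(b) *If $C=\bigcap_iC_i\ne\emptyset$, then for every $l\ge1$,*

$$r(x^l)\le\beta^{-495n}\,d(x^0,C)\,(\alpha_0+\dots+\alpha_{l-1})^{-1/2}.$$

PROOF. For (a), apply (4.2) to tails of the sequence, with $\beta$ arbitrarily near 1. For (b), take $j=0$ and $y=y'=P_Cx^0$ in (4.9), and use (4.1). ∎

The same lemmas handle varying weights and over-relaxation.

THEOREM 3. *Assume almost cyclic control, and put $M=8p/(\varepsilon\sqrt\lambda)$. Then every sequence* (2.2) *satisfies*

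$$\rho(x^l)\le(M^2/\beta)^{55n}\rho(x^k)\quad(k\le l),\qquad\limsup_k\rho(x^k)\le(M^2/\beta)^{56n}\rho^*.$$

PROOF. For $\alpha\in[\varepsilon,2-\varepsilon]$, (4.7) gives

$$\|x-\alpha g_i-y\|^2-\|x-y\|^2\le-\varepsilon\|g_i\|^2+4\|g_i\|\rho(y)\le-\frac\varepsilon2\|g_i\|^2+\frac8\varepsilon\rho^2(y).$$

Put $G_t^2=\sum_i\lambda_{it}\|g_{it}\|^2$. By convexity of the squared norm,

$$\|x^{t+1}-y\|^2\le\|x^t-y\|^2-\frac\varepsilon2G_t^2+\frac8\varepsilon\rho^2(y).\tag{4.10}$$

Take $y=x^k$. Since $\rho$ is 1-Lipschitz,

$$\rho(x^l)\le\big(1+\sqrt{8p/\varepsilon}\big)\rho(x^k)\le M\rho(x^k)\qquad(k\le l\le k+p).\tag{4.11}$$

For each $i$ there is a $t\in[k,k+p)$ with $\lambda_{it}\ge\lambda$, and then $d_i(x^t)\le G_t/(\beta\sqrt\lambda)$. Each step $t$ has length at most $2G_t$. Therefore

$$\rho(x^k)\le\frac2{\beta\sqrt\lambda}\sum_{t=k}^{k+p-1}G_t.$$

Summing (4.10) over these $p$ steps and using Cauchy–Schwarz, we obtain

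$$\|x^{k+p}-y\|^2\le\|x^k-y\|^2+\frac{8p}\varepsilon\Big(\rho^2(y)-\frac{\beta^2}{M^2}\rho^2(x^k)\Big).\tag{4.12}$$

Thus Lemma 3 applies to $z^j=x^{k+jp}$, with $\psi=\rho$, $L=M$ and $\theta=\beta/M$. By (4.11), the intermediate iterates cost one more factor $M$. This proves the first assertion. Summation of (4.12) gives $\liminf\rho(x^k)\le(M/\beta)\rho^*$, and the second assertion follows. ∎

## 5. The interior point algorithm.

The algorithm in [8, Section 4] fixes points $c^i\in\operatorname{int}C_i$. Given $x\notin C_i$ and a parameter $\delta$, it selects $z\in[c^i,x]\setminus\operatorname{int}C_i$ with

$$\|x-z\|\ge\delta\,d\big(x,\,C_i\cap[c^i,x]\big),\tag{5.1}$$

and uses any hyperplane through $z$ that separates $C_i$ from $x$. This additional structure does not remove the loss.

THEOREM 4. *Let $n\ge2$, $0<\delta<1$ and $0<K<\delta^{-(n-1)}$. The finite-dimensional conclusions of Theorem 1 hold for the interior point algorithm with parameter $\delta$, for suitable polyhedra, interior points, and choices of $z$ and of the hyperplanes.*

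PROOF. Choose $\beta\in(\delta,1)$ with $K<\beta^{-(n-1)}$, and use the construction of Section 3. By (3.7), all iterates satisfy $\|x\|\le X$ for some $X$ independent of the weights and relaxations. Take $c^\pm=(0,\pm Y)$, with $Y>1$ so large that $\delta(X+Y)\le\beta(Y-1)$.

Let $x\notin C_\pm$ be an iterate. The chosen hyperplane meets $[c^\pm,x]$ at a point $z\notin\operatorname{int}C_\pm$, and $\|x-z\|\ge\|g\|\ge\beta D_\pm$. The convex function $f(w)\mp h$ equals $D_\pm$ at $x$ and $1-Y$ at $c^\pm$. Hence

$$d\big(x,\,C_\pm\cap[c^\pm,x]\big)\le\frac{D_\pm}{D_\pm+Y-1}\|x-c^\pm\|\le D_\pm\frac{X+Y}{Y-1}\le\frac{\beta D_\pm}\delta,$$

which gives (5.1). ∎

## 6. Concluding remarks.

Under simultaneous control, the best residual found so far is asymptotically at most $r^*/\beta$ in every dimension. The current residual may nevertheless return again and again to a level exponentially larger in $n$. When consistency is in doubt, it is therefore worth retaining the best iterate.

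Almost cyclic control in Theorem 3 cannot be weakened to the repetitive control of [8], even for exact projections in the plane. Consider the lines $h=0$, $h=1-w/Y$ and $w=0$, for which $\rho^*\le1$. Sufficiently long runs of alternating projections between the first two bring the iterate near $(Y,0)$. Visiting the third line only between such runs gives $\limsup\rho(x^k)\ge Y$, and $Y>0$ is arbitrary.

Three matters are not settled here. First, (1.2) determines the exponent only up to an absolute constant, and we have not tried to optimize the value 495. Second, Theorem 1 uses the freedom that [8] leaves in the choice of hyperplanes, so a particular selection rule may do better. Third, the example needs $\beta<1$. It does not show whether the exponential dependence in Theorem 3 is necessary for exact projections with varying weights.

## REFERENCES

1. R. Aharoni, A. Berman and Y. Censor, *An interior points algorithm for the convex feasibility problem*, Adv. in Appl. Math. 4, 479–489 (1983).
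2. H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. 38, 367–426 (1996).
3. H. H. Bauschke and T. T. Tung, *On a result by Meshulam*, arXiv:2506.22553 (2025).
4. G. Beretta, T. Cesari, R. Colomboni and A. Paudice, preprint on the dimension dependence of the last iterate of the subgradient method (2026). Cited from memory.
5. Y. Censor and M. Zaknoon, *Algorithms and convergence results of projection methods for inconsistent feasibility problems: a review*, arXiv:1802.07529 (2018).
6. P. L. Combettes, *Inconsistent signal feasibility problems: least-squares solutions in a product space*, IEEE Trans. Signal Process. 42, 2955–2966 (1994).
7. A. R. De Pierro and A. N. Iusem, *A simultaneous projections method for linear inequalities*, Linear Algebra Appl. 64, 243–253 (1985).
8. S. D. Flåm and J. Zowe, *Relaxed outer projections, weighted averages and convex feasibility*, BIT 30, 289–300 (1990).
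9. G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press (1952).
10. N. J. A. Harvey, C. Liaw, Y. Plan and S. Randhawa, *Tight analyses for non-smooth stochastic gradient descent*, Proc. Conference on Learning Theory (2019).
11. K. C. Kiwiel, *Convergence of approximate and incremental subgradient methods for convex optimization*, SIAM J. Optim. 14, 807–840 (2004).
12. T. Koren and S. Segal, *Open problem: tight convergence of SGD in constant dimension*, Proc. Conference on Learning Theory (2020).
13. R. Meshulam, *On products of projections*, Discrete Math. 154, 307–310 (1996).
14. M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134 (2023).
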